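# On the Mean Characteristics of Convex Bolza Problems Driven by Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic convex Bolza problem, a Hamiltonian trajectory carries a subgradient of the value function at every instant. When the problem is stochastic and its endpoint conditions bear on expectations, the analogous property is that the expected costate is a subgradient at the expected state. We show that this property can fail, and we determine when it holds under additive noise with one fixed bounded law. If the support of the noise generates a dense subgroup, it holds exactly when the stage costs after the first are quadratic up to a convex penalty on the deviation from a suitable linear feedback. For an arbitrary law, under a twist condition, it holds exactly when the noise-free characteristics respond affinely to the shocks. For separable strictly convex costs we obtain a converse to the certainty equivalence principle: only linear-quadratic problems have the property. Lattice noise admits exceptions at each fixed horizon, but for a stabilizable system none survives all horizons.

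**Keywords:** Convex Bolza problems, method of characteristics, certainty equivalence, Choquet–Deny equation, linear-convex control

## 1 Introduction

We consider Bolza problems in which each decision is followed by an additive shock. Given integers $0\le s<T$ and $\xi\in\mathbb R^n$, the problem is

$$
\text{Minimize }\ \mathbb E\Big[\sum_{t=s}^{T-1}\Lambda_t(x_t,y_t)\Big]+g(\mathbb E x_T)\quad\text{subject to}\quad x_{t+1}=y_t+w_{t+1},\quad \mathbb E x_s=\xi. \tag{P}
$$

The costs $\Lambda_t$ and $g$ are convex, and $y_t$ is chosen before $w_{t+1}$ is revealed. Linear-convex control corresponds to $y_t=Ax_t+Bu_t$. We denote the optimal value by $\mathbf V_s^g(\xi)$.

Without noise, the subgradients of the value function are transported by a Hamiltonian system. This method of characteristics is due to Rockafellar and Wolenski [13] in continuous time; see [6] for discrete time. Álvarez, Deride and Hermosilla [1], building on [12], study stochastic problems whose endpoint conditions bear on expectations, as in (P).

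Theorem 3.2 of [1] makes two assertions about a Hamiltonian trajectory $(x_t,\pi_t)$ satisfying the transversality condition, where $\pi_t$ is the negative of the costate used there. The first is that the trajectory provides a subgradient at the initial time. The second is that

$$
\mathbb E\pi_t\in\partial \mathbf V_t^g(\mathbb E x_t)\quad\text{at every later time }t. \tag{1}
$$

It is (1) that describes how subgradients evolve. However, (1) is not true in general (Example 2.3). Our goal is to answer the resulting question: *for a given noise law, which stage costs make (1) true?*

The question is related to certainty equivalence. For linear-quadratic problems, (1) is a form of the principle of Simon [14] and Theil [15], and Malinvaud [8] proved a first-order version of that principle for small noise. Chuang, Danielson and Borrelli [3] compute regions where certainty equivalence is exact under constraints, using the fact that noise shifts a quadratic cost-to-go by a constant. Hassibi, Hajar and Ghane [7] design non-quadratic costs by requiring a quadratic cost-to-go. These works give sufficient conditions. We know of no earlier necessary and sufficient condition for (1).

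Our contributions are as follows. The answer depends on the noise only through the closed subgroup $\Gamma$ generated by its support.

- If $\Gamma=\mathbb R^n$, Theorem 3.4 lists all the admissible stage costs, with no smoothness assumption.
- For any $\Gamma$, under a twist condition, Theorem 3.7 shows that (1) is equivalent to a superposition principle for the nonlinear noise-free Hamiltonian system.
- If the noise is nondegenerate, or the system is Lipschitz, Theorem 3.8 shows that each shock must extend to a translation symmetry of the stage costs. Example 3.9 shows that this can fail otherwise.
- For separable costs, Theorem 4.2 singles out the linear-quadratic problems.

We treat additive noise without state constraints. The main tool is the theory of the convolution equation of Choquet and Deny [2, 5], whose use in characterization problems is classical [9].

### 1.1 Notation and essentials

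We write $[\![a:b]\!]=\{a,\dots,b\}$. The conjugate and subdifferential of a convex function are $f^*$ and $\partial f$. A function is *quadratic* if it is a polynomial of degree at most two. We use three facts from [10].

- Proper convex l.s.c. functions with $\partial f_1\subset\partial f_2$ differ by a constant (Theorem 24.9).
- If $\kappa$ is proper convex and $g$ is finite convex, then $\inf(\kappa+g)=\max_q\{-\kappa^*(-q)-g^*(q)\}$ (Theorem 31.1).
- Finite convex-concave functions are continuous (Theorem 35.1).

The shocks $w_1,\dots,w_T$ are independent copies of a bounded centered random vector $w$, independent of an initial $\sigma$-field $\mathscr G_0$. We set $\mathscr G_t=\mathscr G_0\vee\sigma(w_1,\dots,w_t)$, write $\mathbb E^t$ for the conditional expectation given $\mathscr G_t$, and put

$$\mathcal Mf(x):=\mathbb E f(x+w).$$

On functions of $(x,q)$, the operator $\mathcal M$ acts on $x$.

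The noise is *nondegenerate* if $\Gamma$ spans $\mathbb R^n$, and *non-arithmetic* if $\Gamma=\mathbb R^n$. Any law with a density is non-arithmetic, and so is a centered Bernoulli variable with irrational parameter. Every closed subgroup of $\mathbb R^n$ is linearly isomorphic to some $\mathbb R^a\times\mathbb Z^b$. Hence continuous additive maps on it extend to linear maps.

## 2 Convex Bolza Problems with Additive Noise

A process is *admissible* in (P) if $x_t$ and $y_t$ are bounded and $\mathscr G_t$-measurable and $x_{t+1}=y_t+w_{t+1}$. We take $T\ge2$ and set $\mathbf V_T^g=g$. Terminal costs are always proper, convex and l.s.c. The role of the Hamiltonian is played by the convex-concave function

$$h_t(x,q):=\inf_y\{\Lambda_t(x,y)+q\cdot y\}.$$

Throughout the paper we assume, for $t\in[\![0:T-1]\!]$,

$$
\begin{cases}\Lambda_t\text{ is proper, convex and l.s.c., and }h_t\text{ is finite};\\ \text{for all }y,q\text{ there is }x\text{ such that }y\text{ attains the infimum in }h_t(x,q).\end{cases}\tag{A}
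$$

The second line says that the Hamiltonian system can be solved backward from any point. Sufficient conditions are given in Section 4.

For every $r>0$ there is $C_r$ such that

$$
\Lambda_t(x,y)\ge r|y|-C_r(1+|x|),\qquad \Lambda_t^*(\pi,-q)\ge r|\pi|-C_r(1+|q|). \tag{2}
$$

Indeed, in $\Lambda_t(x,y)\ge h_t(x,q)-q\cdot y$, let $q$ run over large positive and negative multiples of the basis vectors, and bound each $h_t(\cdot,q)$ below by an affine function. The second estimate follows in the same way from $\Lambda_t^*(\pi,-q)\ge\pi\cdot x-h_t(x,q)$.

**Definition 2.1.** A *Hamiltonian trajectory* on $[\![s:T]\!]$ is an admissible process together with a bounded adapted process $\pi$ such that $\pi_s$ and $\pi_T$ are constant and, a.s.,

$$
(\pi_t,-\mathbb E^t\pi_{t+1})\in\partial\Lambda_t(x_t,y_t),\qquad t\in[\![s:T-1]\!]. \tag{3}
$$

A *characteristic* is a deterministic sequence with $(\pi_t,-\pi_{t+1})\in\partial\Lambda_t(x_t,x_{t+1})$.

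We say that *mean propagation holds for $g$* if (1) holds for every $s\in[\![0:T-1]\!]$ and every Hamiltonian trajectory on $[\![s:T]\!]$ with $\pi_T\in\partial g(\mathbb Ex_T)$. We say that *mean propagation holds* if it holds for every $g$.

**Remark 2.2.** To place (P) in the format of [1, 12], split each period into two steps. The decision step has Lagrangian $\Lambda_t(x,x+v)$ and reveals no information. The shock step has as Lagrangian the indicator of $\{v=w_{t+1}\}$. The Euler–Lagrange relation of [1, 12] then becomes (3), with $\pi=-p$, and the endpoint restrictions on $p$ say that $\pi_s$ and $\pi_T$ are constant. The splitting prevents the control from depending on the next shock.

The failure of (1) is not caused by this splitting. The next example is written directly in the notation of [1], with finite smooth Lagrangians.

**Example 2.3.** Let $\tau=0$, $T=2$, $g=0$, and let $w=\pm1$ with equal probabilities. Take $\mathscr G_0$ trivial, $\mathscr G_1=\mathscr G_2=\sigma(w)$, and

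$$L_1(\omega,x,v)=\tfrac12(v-w)^2,\qquad L_2(\omega,x,v)=\tfrac14x^4+\tfrac12v^2.$$

Set $x_0=1$, $x_1=x_2=(1+w)/2$, $p_0=p_1=-x_1$ and $p_2=0$. Then $(\mathbb E^t\Delta p_t,\mathbb E^tp_t)=\nabla L_t(\omega,x_{t-1},\Delta x_t)$ for $t=1,2$, and transversality holds. Jensen's inequality gives $\mathbf V_1(\xi)=\xi^4/4$. Thus

$$-\mathbb Ep_1=\tfrac12\ne\tfrac18=\mathbf V_1'(\mathbb Ex_1).$$

The proof in [1] restricts the trajectory to a later interval. That step requires $\mathbb E^1p_1$ to be constant, which it is not.

### 2.1 Bellman functions and a dual representation

Define $J_T(x,q):=q\cdot x$ and

$$
J_t(x,q):=\inf_y\{\Lambda_t(x,y)+\mathcal MJ_{t+1}(y,q)\}. \tag{4}
$$

We write $J_t^0$ for these functions when $w=0$. By backward induction and (2), each $J_t$ is finite and convex-concave. Moreover, the infimum is attained, and the minimizers stay bounded when $(x,q)$ does. The sum rule gives

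$$
\begin{gathered}\pi\in\partial_xJ_t(x,q)\ \text{ and }\ y\text{ attains the infimum in (4)}\\ \iff\quad (\pi,-\zeta)\in\partial\Lambda_t(x,y)\ \text{ for some }\zeta\in\partial_y\mathcal MJ_{t+1}(y,q).\end{gathered}\tag{5}
$$

The next lemma collects standard consequences of dynamic programming.

**Lemma 2.4.**

(a) We have $\mathbf V_t^g(\xi)\ge\sup_q\{J_t(\xi,q)-g^*(q)\}$, with equality and attainment if $g$ is finite. In particular, $\mathbf V_t^g=J_t(\cdot,q)$ when $g(b)=q\cdot b$.

(b) Along a Hamiltonian trajectory with $\pi_T=q$, a.s. $\pi_t\in\partial_xJ_t(x_t,q)$, and $y_t$ attains the infimum defining $J_t(x_t,q)$.

(c) If $t\ge1$ and $\zeta\in\partial_y\mathcal MJ_t(y,q)$, there is a Hamiltonian trajectory on $[\![t-1:T]\!]$ with $x_t=y+w_t$, $\mathbb E\pi_t=\zeta$ and $\pi_T=q$.

*Proof.* (a) Let $\kappa(b)$ be the infimum of the expected running cost over admissible processes with $\mathbb Ex_t=\xi$ and $\mathbb Ex_T=b$. This function is convex. Iterating (4) and using Jensen's inequality gives $\inf_b\{\kappa(b)+q\cdot b\}\ge J_t(\xi,q)$. Equality is attained by starting at $x_t=\xi$ and following Borel selections of minimizers in (4). Since $\mathbf V_t^g(\xi)=\inf(\kappa+g)$, Fenchel duality proves the claim.

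(b) We argue backward from $T$. If $\pi_{t+1}\in\partial_xJ_{t+1}(y_t+w_{t+1},q)$, conditioning the subgradient inequality gives $\mathbb E^t\pi_{t+1}\in\partial_y\mathcal MJ_{t+1}(y_t,q)$. Now apply (3) and (5).

(c) By (A), choose $x_{t-1}$ such that $y$ attains $h_{t-1}(x_{t-1},\zeta)$, and take $\pi_{t-1}\in\partial_xh_{t-1}(x_{t-1},\zeta)$. Then $(\pi_{t-1},-\zeta)\in\partial\Lambda_{t-1}(x_{t-1},y)$.

We use the following case of the interchange theorem of [11]. Let $f$ be finite and convex, and let $y,\zeta$ be bounded and $\mathscr G_{t-1}$-measurable with $\zeta\in\partial\mathcal Mf(y)$. Then $\zeta=\mathbb E^{t-1}\pi$ for some $\mathscr G_t$-measurable $\pi\in\partial f(y+w_t)$.

This provides $\pi_t\in\partial_xJ_t(x_t,q)$. A measurable selection in (5) provides the next bounded pair $(y,\zeta)$. Repeating the two steps, we end with $\pi_T\in\partial_xJ_T(x_T,q)=\{q\}$. ∎

An approximate form of (1) always holds.

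**Proposition 2.5.** Consider a Hamiltonian trajectory on $[\![s:T]\!]$ with $\pi_T\in\partial g(\mathbb Ex_T)$. For all $t\ge s$ and all $\xi$,

$$\mathbf V_t^g(\xi)\ge \mathbf V_t^g(\mathbb Ex_t)+\mathbb E\pi_t\cdot(\xi-\mathbb Ex_t)-\mathbb E[\pi_t\cdot(x_t-\mathbb Ex_t)].$$

In particular, $\pi_s\in\partial\mathbf V_s^g(\mathbb Ex_s)$.

*Proof.* Let $q=\pi_T$. By Lemma 2.4(b) and transversality, the tail of the trajectory has cost $\mathbb EJ_t(x_t,q)-g^*(q)$. This number is at least $\mathbf V_t^g(\mathbb Ex_t)$. On the other hand,

$$\mathbf V_t^g(\xi)\ge J_t(\xi,q)-g^*(q)\ge\mathbb E[J_t(x_t,q)+\pi_t\cdot(\xi-x_t)]-g^*(q).$$

Combining the two bounds proves the inequality. At $t=s$ its last term vanishes, because $\pi_s$ is constant. ∎

## 3 The method of characteristics in the mean

### 3.1 Liouville properties

For a finite convex function $f$, define the closed subgroup

$$\mathcal Q(f):=\{\gamma\in\mathbb R^n\mid f(\cdot+\gamma)-f\text{ is affine}\}.$$

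We use Deny's theorem [5] in the following form. Every nonnegative continuous solution of $\mathcal Mu=u$ on $\Gamma$ is an integral, with respect to a positive measure, of exponentials $\gamma\mapsto e^{\lambda\cdot\gamma}$ satisfying $\mathbb Ee^{\lambda\cdot w}=1$. Since $w$ is centered, Jensen's inequality forces $\lambda\cdot w=0$ a.s. Hence every such $u$ is constant.

**Lemma 3.1.**

(a) If $u:\Gamma\to\mathbb R$ is continuous, $\mathcal Mu=u$ and $u(\gamma)=o(|\gamma|^2)$ at infinity, then $u$ is affine.

(b) If $f$ is finite and convex and $\mathcal Mf-f$ is constant, then $\Gamma\subset\mathcal Q(f)$.

(c) If $G\subset\mathcal Q(f)$ is a closed subgroup, then $f$ is the sum of a quadratic function and a $G$-periodic function.

*Proof.* (a) Identify $\Gamma$ with $\mathbb R^a\times\mathbb Z^b$. The Fourier transform of $u$ is a distribution on $\mathbb R^a\times\mathbb T^b$, annihilated by the smooth function $1-\mathbb Ee^{i\theta\cdot w}$. This function vanishes only at $\theta=0$, because the support of $w$ generates $\Gamma$. So $u$ is a polynomial, and the growth condition bounds its degree by one.

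(b) Fix $x$ and $e$. The function $\gamma\mapsto f(x+\gamma+e)+f(x+\gamma-e)-2f(x+\gamma)$ is nonnegative and invariant under $\mathcal M$, hence constant on $\Gamma$. Thus all second differences of the continuous function $f(\cdot+\gamma)-f$ vanish, and it is affine.

(c) Write $f(x+\gamma)-f(x)=\alpha(\gamma)\cdot x+\beta(\gamma)$ for $\gamma\in G$. The map $\alpha$ is continuous and additive, and

$$\alpha(\gamma)\cdot\gamma'=f(\gamma+\gamma')-f(\gamma)-f(\gamma')+f(0)$$

is symmetric in $\gamma,\gamma'$. Hence $\alpha(\gamma)=P\gamma$ for a symmetric matrix $P$. The increments of $f(x)-\frac12x\cdot Px$ along $G$ do not depend on $x$. They are therefore additive in $\gamma$, and subtracting a linear function removes them. ∎

**Lemma 3.2.** Let $J(x,q)$ be finite and convex-concave.

(a) If $\mathcal MJ-J$ does not depend on $x$, then it is constant.

(b) Suppose a closed subgroup $G$ spans $\mathbb R^n$ and lies in $\mathcal Q(J(\cdot,q))$ for every $q$. Then
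$$J(x,q)=\varphi(x)+q\cdot Fx+\chi(x,q),$$
where $\varphi$ is convex quadratic, $F$ is a matrix and $\chi$ is $G$-periodic in $x$.

*Proof.* A nonnegative concave function on $\mathbb R^n$ is constant.

(a) The difference is nonnegative by Jensen's inequality. It equals $\lim_k k^{-1}\mathcal M^kJ(0,q)$, so it is concave in $q$.

(b) By Lemma 3.1(c), $J(x,q)=\frac12x\cdot P(q)x+e(q)\cdot x+\chi(x,q)$. The periodic function $\chi(\cdot,q)$ is bounded because $G$ spans $\mathbb R^n$. Thus $x\cdot P(q)x=\lim_k2k^{-2}J(kx,q)$ is nonnegative and concave in $q$, and $P$ is constant. Next,

$$e(q)\cdot x=\lim_kk^{-1}\big(J(kx,q)-\tfrac12k^2x\cdot Px\big)$$

is concave in $q$. The same holds for $-x$, so $e$ is affine. ∎

By backward induction in (4), the following two conditions are equivalent:

$$
\mathcal MJ_t-J_t\text{ is constant for all }t\ge1;\qquad \mathcal MJ^0_t-J^0_t\text{ is constant for all }t\ge1. \tag{CE}
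$$

They imply that every $J_t-J_t^0$ is constant.

**Lemma 3.3.** If mean propagation holds for $g(b)=q\cdot b$, then $\mathcal MJ_t(\cdot,q)-J_t(\cdot,q)$ is constant for each $t\ge1$. If it holds for every linear $g$, then (CE) holds.

*Proof.* Parts (a) and (c) of Lemma 2.4, together with (1), give $\partial_y\mathcal MJ_t(y,q)\subset\partial_xJ_t(y,q)$ for all $y$. The two functions of $y$ therefore differ by a constant. The last claim follows from Lemma 3.2(a). ∎

### 3.2 Non-arithmetic noise

**Theorem 3.4.** Suppose that $\Gamma=\mathbb R^n$. The following are equivalent.

(i) Mean propagation holds.

(ii) Mean propagation holds for every linear $g$.

(iii) There are convex quadratic functions $\varphi_1,\dots,\varphi_T$ with $\varphi_T=0$, invertible matrices $\Phi_t$ and proper convex l.s.c. functions $\psi_t$ such that

$$
\Lambda_t(x,y)=\varphi_t(x)-\varphi_{t+1}(y)+\psi_t(y-\Phi_tx),\qquad t\in[\![1:T-1]\!]. \tag{6}
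$$

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Lemmas 3.1–3.3 give (CE) and

$$
J_t(x,q)=\varphi_t(x)+q\cdot F_tx+\chi_t(q),\qquad t\ge1, \tag{7}
$$

with $\varphi_T=0$ and $F_T=I$. We argue backward. Suppose $F_{t+1}$ is invertible, and set $\Phi_t=F_{t+1}^{-1}F_t$. By (4), (7) and (CE), the conjugate of the proper convex l.s.c. function

$$d\mapsto\Lambda_t(x,\Phi_tx+d)+\varphi_{t+1}(\Phi_tx+d)-\varphi_t(x)$$

does not depend on $x$. Hence the function itself does not depend on $x$. Calling it $\psi_t$ gives (6).

Given $y$, apply (A) with $q=\nabla\varphi_{t+1}(y)$. For some $x$, the point $y$ then minimizes $\Lambda_t(x,\cdot)+\varphi_{t+1}$. Thus $\mathbb R^n=\Phi_t\mathbb R^n+\operatorname{argmin}\psi_t$. The last set is bounded by (2). So $\Phi_t$ and $F_t$ are invertible, and the induction continues.

*(iii) implies (i).* Take a Hamiltonian trajectory on $[\![s:T]\!]$ satisfying transversality, and fix $t>s$. For $r\ge t$ put $\lambda_r=\pi_r-\nabla\varphi_r(x_r)$. Since $\nabla\varphi_{r+1}$ is affine, (3) reads

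$$\lambda_r=\Phi_r^\top\mathbb E^r\lambda_{r+1},\qquad y_r-\Phi_rx_r\in\partial\psi_r^*(-\mathbb E^r\lambda_{r+1}).$$

As $\lambda_T$ is constant, so is every $\lambda_r$. The mean $d_r=\mathbb E[y_r-\Phi_rx_r]$ then belongs to the closed convex set $\partial\psi_r^*(-\lambda_{r+1})$. Define

$$x_t'=\mathbb Ex_t,\qquad x'_{r+1}=\Phi_rx_r'+d_r+w_{r+1},\qquad \pi_r'=\lambda_r+\nabla\varphi_r(x_r').$$

This is a Hamiltonian trajectory on $[\![t:T]\!]$ with the same means as the original one. Proposition 2.5, applied at its initial time, gives (1). ∎

Linear-quadratic problems take the form (6) after completing squares. The only additional freedom is in the penalties $\psi_t$ and in the first stage cost, which precedes all shocks.

### 3.3 Arbitrary noise

If $\Gamma\ne\mathbb R^n$, the optimal dynamics can move a shock out of $\Gamma$, and we must follow its effect over several periods. For this we use a twist condition.

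**Assumption 3.5.** Each $h_t$ is $C^1$, and all the maps $x\mapsto\nabla_qh_t(x,q)$ and $q\mapsto\nabla_xh_t(x,q)$ are bijections of $\mathbb R^n$.

The relation $(\pi,-q)\in\partial\Lambda_t(x,y)$ now reads $(\pi,y)=\nabla h_t(x,q)$. It defines a bijection $S_t:(x,\pi)\mapsto(y,q)$ of $\mathbb R^{2n}$. Thus exactly one characteristic passes through any given point at any given time.

**Lemma 3.6.** Under Assumption 3.5, there is a unique characteristic on $[\![s:T]\!]$ with $x_s=x$ and $\pi_T=q$. Its position at time $t$, denoted

$$Z_{s,t}(x,q)=\big(X_{s,t}(x,q),\Pi_{s,t}(x,q)\big),$$

is continuous in $(x,q)$. Its states form the unique optimal sequence for $J_s^0(x,q)$. Moreover, $\nabla_xJ_s^0=\Pi_{s,s}$ and $\nabla_qJ_s^0=X_{s,T}$.

*Proof.* Use (5) with $w=0$. Every such characteristic has optimal states and satisfies $\pi_s\in\partial_xJ^0_s(x,q)$. Conversely, any optimal sequence and any such subgradient can be completed to a characteristic.

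A characteristic is determined by $(x_s,\pi_s)$, so the optimal sequence is unique. It is also determined by $(x_T,q)$, so $\pi_s$ is unique. The maps $Z_{s,t}$ are locally bounded, and limits of characteristics are characteristics, which gives continuity. Finally, $X_{s,T}(x,\cdot)$ is a continuous selection of supergradients of $J_s^0(x,\cdot)$, hence its gradient. ∎

We can now state the main result.

**Theorem 3.7.** Under Assumption 3.5, the following are equivalent.

(i) Mean propagation holds.

(ii) The expectation of every Hamiltonian trajectory is a characteristic.

(iii) For all $1\le s\le t\le T$ and all $x,q$, the map $\gamma\mapsto Z_{s,t}(x+\gamma,q)$ is affine on $\Gamma$.

*Proof.* We show that each statement is equivalent to

$$
\mathcal MZ_{s,t}=Z_{s,t}\qquad\text{for }1\le s\le t\le T. \tag{8}
$$

*Step 1: each of (i), (ii) and (8) implies (CE).* For (i), this is Lemma 3.3.

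Under (ii), Lemma 2.4(c) gives $\partial_y\mathcal MJ_t(y,q)\subset\partial_xJ_t^0(y,q)$. So $\mathcal MJ_t-J_t^0$ is independent of the state for $t\ge1$. By (4), the same is true of $J_t-J_t^0$, and hence of $\mathcal MJ_t-J_t$.

Under (8), the case $t=s$ gives $\nabla_x(\mathcal MJ_s^0-J_s^0)=0$. In both cases Lemma 3.2(a) yields (CE).

We may therefore assume (CE) in Steps 2–4. In particular, $J_t$ is $C^1$ and $\nabla J_t=\nabla J_t^0$. Given a Hamiltonian trajectory and a time $t$, write $q=\pi_T$, $b=\mathbb Ex_T$ and $(\bar x,\bar\pi)=\mathbb E(x_t,\pi_t)$.

*Step 2: (i) implies (ii).* The trajectory satisfies transversality for both

$$g_0(z)=q\cdot z\qquad\text{and}\qquad g_1(z)=q\cdot z+\tfrac12|z-b|^2.$$

Mean propagation for $g_0$ gives $\bar\pi=\nabla_xJ_t(\bar x,q)$. For $g_1$, Lemma 2.4(a) reads

$$\mathbf V_t^{g_1}(\xi)=\max_{q'}\big\{J_t(\xi,q')-b\cdot(q'-q)-\tfrac12|q'-q|^2\big\}.$$

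By strong concavity, the maximizer $q'(\xi)$ is unique and continuous. Thus $\nabla_xJ_t(\xi,q'(\xi))$ is a continuous selection of subgradients of $\mathbf V_t^{g_1}$, hence its gradient. Mean propagation for $g_1$ gives $\bar\pi=\nabla_xJ_t(\bar x,q'(\bar x))$.

The characteristics $Z_{t,\cdot}(\bar x,q)$ and $Z_{t,\cdot}(\bar x,q'(\bar x))$ therefore start at the same point, so $q'(\bar x)=q$. Optimality of this maximizer gives $X_{t,T}(\bar x,q)=\nabla_qJ_t(\bar x,q)=b$. Hence, for every $t$, the point $(\bar x,\bar\pi)$ lies on the characteristic ending at $(b,q)$.

*Step 3: (ii) implies (i).* By (ii), $(\bar\pi,b)=\nabla J_t(\bar x,q)$. Take an optimal process for $J_t(\bar x,q)$ starting at $\bar x$. Its mean terminal state is a supergradient of $J_t(\bar x,\cdot)$ at $q$, so it equals $b$. If $q\in\partial g(b)$, it follows that

$$\mathbf V_t^g(\bar x)\le J_t(\bar x,q)-q\cdot b+g(b)=J_t(\bar x,q)-g^*(q).$$

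Since $\mathbf V_t^g\ge J_t(\cdot,q)-g^*(q)$ everywhere, we get $\bar\pi\in\partial\mathbf V_t^g(\bar x)$.

*Step 4: (ii) is equivalent to (8).* By (CE) and Lemma 2.4(b), every Hamiltonian trajectory satisfies $(x_r,\pi_r)=Z_{r,r}(x_r,q)$ and $y_r=X_{r,r+1}(x_r,q)$. Suppose (8) holds whenever the first index exceeds $s$. Then, for $s\le r<t$,

$$\mathbb E^rZ_{r+1,t}(x_{r+1},q)=Z_{r+1,t}(y_r,q)=Z_{r,t}(x_r,q),$$

and therefore

$$
\mathbb E(x_t,\pi_t)=\mathbb EZ_{s,t}(x_s,q). \tag{9}
$$

Assume (ii), and let $s\ge1$. Apply (9) to a trajectory with $x_s=x+w_s$, given by Lemma 2.4(c). Its mean is a characteristic with state $x$ at time $s$ and final costate $q$. So (9) says that $Z_{s,t}(x,q)=\mathcal MZ_{s,t}(x,q)$. Backward induction on $s$ proves (8).

Conversely, assume (8) and take a trajectory on $[\![s:T]\!]$. By (9), its mean is an average of characteristics that share the end costates $\pi_s$ and $q$. Among sequences with these end costates, the characteristics are the zeros of

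$$\sum_{t=s}^{T-1}\big[\Lambda_t(x_t,x_{t+1})+\Lambda_t^*(\pi_t,-\pi_{t+1})\big]-\pi_s\cdot x_s+q\cdot x_T.$$

This function is convex and l.s.c., and it is nonnegative by the Fenchel–Young inequality. Its zero set is closed and convex, which proves (ii).

*Step 5: (8) is equivalent to (iii).* Since $w$ is centered, (iii) implies (8).

Assume (8), fix $s\ge1$, $x$ and $q$, and write $(X_t(\gamma),\Pi_t(\gamma))=Z_{s,t}(x+\gamma,q)$. By Lemma 3.1(a), it suffices to show that these maps are $o(|\gamma|^2)$ on $\Gamma$. Consider the Fenchel–Young gaps

$$
\begin{aligned}D_t(\gamma,\gamma'):={}&\Lambda_t(X_t(\gamma),X_{t+1}(\gamma))+\Lambda_t^*(\Pi_t(\gamma'),-\Pi_{t+1}(\gamma'))\\&-\Pi_t(\gamma')\cdot X_t(\gamma)+\Pi_{t+1}(\gamma')\cdot X_{t+1}(\gamma).\end{aligned}
$$

They are nonnegative and vanish when $\gamma=\gamma'$. Subtracting the zero terms $D_t(0,0)$ and $D_t(\gamma,\gamma)$ and telescoping, we find

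$$\sum_{t=s}^{T-1}\big[D_t(\gamma,0)+D_t(0,\gamma)\big]=(\Pi_s(\gamma)-\Pi_s(0))\cdot\gamma\le C|\gamma|^2.$$

The inequality holds because, by (CE) and Lemma 3.1, $J_s^0(\cdot,q)$ is quadratic plus $\Gamma$-periodic.

Each gap in the sum is thus at most $C|\gamma|^2$. By (2), for every $r>0$,

$$
\begin{aligned}(r-|\Pi_{t+1}(0)|)\,|X_{t+1}(\gamma)|&\le C|\gamma|^2+C'_r(1+|X_t(\gamma)|),\\ (r-|X_t(0)|)\,|\Pi_t(\gamma)|&\le C|\gamma|^2+C'_r(1+|\Pi_{t+1}(\gamma)|),\end{aligned}
$$

where $C$ does not depend on $r$. Divide by $|\gamma|^2$, let $|\gamma|\to\infty$, and then let $r\to\infty$. The first inequality carries the bound $o(|\gamma|^2)$ forward from $X_s(\gamma)=x+\gamma$. The second carries it backward from $\Pi_T(\gamma)=q$. ∎

In (iii), the response to a shock may depend on $(x,q)$. In two important cases it does not, and the criterion can then be read on the stage costs.

**Theorem 3.8.** Let Assumption 3.5 hold. Suppose that the noise is nondegenerate, or that every $S_t$ is Lipschitz. Then mean propagation holds if and only if there are matrices $a_{s,t},c_{s,t}$, for $1\le s\le t\le T$, with $a_{s,s}=I$ and $c_{s,T}=0$, and real functions $k_{s,t}$, such that

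$$
\Lambda_t(x+a_{s,t}\gamma,\;y+a_{s,t+1}\gamma)=\Lambda_t(x,y)+c_{s,t}\gamma\cdot x-c_{s,t+1}\gamma\cdot y+k_{s,t}(\gamma) \tag{10}
$$

for all $s\le t<T$, $x,y\in\mathbb R^n$ and $\gamma\in\Gamma$. For nondegenerate noise, the matrices $a_{s,t}$ are invertible.

*Proof.* Identity (10) is equivalent to invariance of the graph of $\partial\Lambda_t$ under translation by $(a_{s,t}\gamma,a_{s,t+1}\gamma,c_{s,t}\gamma,-c_{s,t+1}\gamma)$. Every point of this graph lies on a characteristic. Hence the identities (10) are equivalent to

$$
Z_{s,t}(x+\gamma,q)=Z_{s,t}(x,q)+(a_{s,t}\gamma,c_{s,t}\gamma). \tag{11}
$$

By Theorem 3.7, (11) implies mean propagation. Conversely, assume mean propagation. For $\gamma\in\Gamma$, Theorem 3.7 shows that

$$d_t(x,q):=Z_{s,t}(x+\gamma,q)-Z_{s,t}(x,q)=\lim_{k\to\infty}k^{-1}Z_{s,t}(x+k\gamma,q)$$

is linear in $\gamma$. We must show that it does not depend on $(x,q)$.

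*Nondegenerate noise.* By (CE) and Lemmas 3.1 and 3.2, there are matrices $P_t,F_t$ such that, for each fixed $q$,

$$\nabla_xJ_t^0(x,q)=P_tx+O(1),\qquad X_{t,T}(x,q)=F_tx+O(1).$$

Every point $(b,q)$ is the end of a characteristic, so $X_{t,T}(\cdot,q)$ is onto and $F_t$ is invertible. From $X_{t,T}(X_{s,t}(x,q),q)=X_{s,T}(x,q)$ we obtain

$$X_{s,t}(x,q)=F_t^{-1}F_sx+O(1),\qquad \Pi_{s,t}(x,q)=P_tF_t^{-1}F_sx+O(1).$$

Thus (11) holds with $a_{s,t}=F_t^{-1}F_s$ and $c_{s,t}=P_ta_{s,t}$.

*Lipschitz maps.* The limit formula for $d_t$ gives

$$
|d_t(x,q)-d_t(x',q')|\le C\,|d_s(x,q)-d_s(x',q')|. \tag{12}
$$

By (CE) and Lemma 3.1(b), $J_s^0(x+\gamma,q)-J_s^0(x,q)=\alpha(q)\cdot x+\beta(q)$. So $d_s=(\gamma,\alpha(q))$ is independent of $x$, and by (12) so is $d_T$. The first component of $d_T$ is the $q$-gradient of $\alpha(q)\cdot x+\beta(q)$. Therefore $\alpha$ is constant. Then $d_s$ is constant, and by (12) so is every $d_t$. ∎

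The two alternative hypotheses cannot both be dropped.

**Example 3.9.** Here subscripts on $x$ and $q$ denote coordinates. Let

$$f(a,b)=C(a^4-b^4)+m(a,b),\qquad m(a,b)=a^2b^2\,\frac{b^2-a^2}{a^2+b^2},\qquad m(0,0)=0.$$

The function $m$ is $C^2$ and homogeneous of degree four, and $m_{aa}(0,b)=2b^2$. By compactness of the unit circle, $f_{aa}\ge b^2$ everywhere once $C$ is large. Since $f(a,b)=-f(b,a)$, we also have $f_{bb}\le0$. On $\mathbb R^3\times\mathbb R^3$ set

$$h(x,q)=q\cdot x+\tfrac12x_3^2+q_2x_1x_3+f(x_1,q_2)-\tfrac12|q|^2.$$

This function is strongly concave in $q$, and it is convex in $x$ because $f_{aa}(x_1,q_2)\ge q_2^2$. It is therefore the Hamiltonian of the finite convex cost $\Lambda(x,y)=\max_q\{h(x,q)-q\cdot y\}$. The gradients

$$
\begin{aligned}\nabla_qh&=(x_1,\ x_2+x_1x_3+f_b(x_1,q_2),\ x_3)-q,\\ \nabla_xh&=(q_1+q_2x_3+f_a(x_1,q_2),\ q_2,\ q_3+x_3+q_2x_1)\end{aligned}
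$$

are triangular bijections in $x$ and in $q$, respectively.

Take $T=2$, $\Lambda_0=\Lambda_1=\Lambda$, and any nonzero noise on the third axis. The maps $Z_{1,1}=(x,\nabla_xh)$, $Z_{1,2}=(\nabla_qh,q)$ and $Z_{2,2}=(x,q)$ are affine in $x_3$, so mean propagation holds. But a shock $(0,0,\sigma)$ displaces $X_{1,2}$ by $\sigma(0,x_1,1)$. Hence (11) fails.

## 4 Applications to linear-convex problems

Consider the system $x_{t+1}=Ax_t+Bu_t+w_{t+1}$, with $A$ invertible, and convex costs $\ell_t(x,u)$. Put

$$\Lambda_t(x,y)=\inf\{\ell_t(x,u)\mid Ax+Bu=y\}.$$

Condition (A) holds in two standard situations.

- The cost is $\ell_t(x,u)=Q(x)+R(u)$, where $R$ is proper and l.s.c., and $Q$ and $R^*$ are finite. Choose $u$ minimizing $R(u)+q\cdot Bu$, and take $x=A^{-1}(y-Bu)$.
- The cost $\ell_t$ is finite and $u$ is restricted to a nonempty compact convex set $U$. Apply Kakutani's theorem to $u\mapsto\operatorname{argmin}_{v\in U}\{\ell_t(A^{-1}(y-Bu),v)+q\cdot Bv\}$.

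Noise acting only through the actuators is usually degenerate. Controllability nevertheless restores the normal form of Theorem 3.4.

**Proposition 4.1.** Suppose that Assumption 3.5 holds, that the maps $S_t$ are Lipschitz, that $(A,B)$ is controllable and that $\operatorname{ran}B\subset\Gamma$. If mean propagation holds, then $\Lambda_t$ has the form (6) for $n\le t\le T-1$.

*Proof.* Let $G_t=\sum_{s=1}^ta_{s,t}\Gamma$. Summing (10) along paths starting at time $t$ shows that $G_t\subset\mathcal Q(J_t^0(\cdot,q))$ for every $q$.

The translation in (10) preserves $\operatorname{dom}\Lambda_t$, so $a_{s,t+1}\gamma-Aa_{s,t}\gamma\in\operatorname{ran}B\subset\Gamma$. Hence $G_1=\Gamma$ and $G_{t+1}=\Gamma+AG_t$. By controllability, $G_t=\mathbb R^n$ for $t\ge n$.

Lemma 3.2(b) and (CE) now give (7) for $t\ge n$. The backward induction in the proof of Theorem 3.4 yields (6) for these times. ∎

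### 4.1 Special case: separable costs

Let $\ell_t(x,u)=Q(x)+R(u)$ for all $t$. We assume that $B$ is injective, that $Q$ is finite and strictly convex, and that $R$ is finite, convex and superlinear. With $\rho(q):=R^*(-B^\top q)$, we have

$$h_t(x,q)=Q(x)+q\cdot Ax-\rho(q).$$

Assumption 3.5 holds whenever $Q$ is $C^1$ and $R$ is strictly convex.

**Theorem 4.2.** If $Q$ and $R$ are quadratic, then mean propagation holds for every noise and every horizon. Conversely, $Q$ and $R$ are quadratic in each of the following cases.

(a) The noise is non-arithmetic, and mean propagation holds for $g=0$ and one horizon $T\ge3$.

(b) The noise is nondegenerate, $(A,B)$ is stabilizable, $Q$ is $C^1$, $R$ is strictly convex, and mean propagation holds for infinitely many horizons.

*Proof.* For quadratic data the maps $Z_{s,t}$ are affine, so Theorem 3.7 applies.

For the converse, it suffices to prove that $Q$ and $\rho$ are quadratic. Indeed, $R^*$ is then quadratic because $B^\top$ is onto, and so is its finite conjugate $R$.

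(a) By Lemmas 3.3 and 3.1, $J_{T-1}(\cdot,0)$ and $J_{T-2}(\cdot,0)$ are quadratic. The first equals $Q+\min R$, so $Q$ is quadratic with positive definite Hessian. Up to a constant, the second equals $Q(x)+f(Ax)$, where

$$f(z)=\min_u\{R(u)+Q(z+Bu)\}.$$

Thus $f$ is convex quadratic. Its conjugate $f^*=Q^*+\rho$ is finite, hence quadratic. So $\rho$ is quadratic.

(b) The characteristics solve

$$x_{t+1}=Ax_t-\nabla\rho(\pi_{t+1}),\qquad \pi_t=\nabla Q(x_t)+A^\top\pi_{t+1},$$

and the pair $(x_t,\pi_{t+1})$ can be prescribed freely. Take a horizon $T\ge3$ for which mean propagation holds, and write $a_t=a_{1,t}$, $c_t=c_{1,t}$. By (11), for all $x$, $\pi$, $\gamma\in\Gamma$ and $1\le t<T$,

$$
\begin{aligned}\nabla Q(x+a_t\gamma)-\nabla Q(x)&=(c_t-A^\top c_{t+1})\gamma,\\ \nabla\rho(\pi+c_{t+1}\gamma)-\nabla\rho(\pi)&=(Aa_t-a_{t+1})\gamma.\end{aligned}\tag{13}
$$

In particular, $a_t\Gamma\subset\mathcal Q(Q)$ and $c_{t+1}\Gamma\subset\mathcal Q(\rho)$.

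The group $\mathcal Q(Q)$ contains $\Gamma$, so it spans $\mathbb R^n$. By Lemma 3.1(c), $Q(x)$ is the sum of $\frac12x\cdot Kx$, a linear function and a bounded $\mathcal Q(Q)$-periodic function. The matrix $K$ is positive semidefinite. It is in fact positive definite, since otherwise $Q$ would be affine on a line.

Hence $c_{T-1}=Ka_{T-1}$ is invertible, and $\mathcal Q(\rho)$ also spans $\mathbb R^n$. We decompose $\rho$ in the same way, with a matrix $W\succeq0$. Since $R$ is finite, $R^*$ is superlinear. Therefore $\ker W\subset\ker B^\top$, that is, $\operatorname{ran}W\supset\operatorname{ran}B$. Neither $K$ nor $W$ depends on $T$.

Equations (13) become

$$
a_{t+1}=Aa_t-Wc_{t+1},\qquad c_t=Ka_t+A^\top c_{t+1},\qquad a_1=I,\quad c_T=0. \tag{14}
$$

These are the optimality conditions of the regulator with dynamics $z_{t+1}=Az_t+W^{1/2}v_t$ and cost $\frac12\sum_{t=1}^{T-1}(z_t\cdot Kz_t+|v_t|^2)$. This regulator is stabilizable, so its cost-to-go matrices satisfy $K\preceq P_t\preceq CI$ for $t<T$, with $C$ independent of $T$; see [4]. Consequently,

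$$c_t=P_ta_t,\qquad \sum_{t=1}^{T-1}a_t^\top Ka_t\preceq CI.$$

For some $t\in[\![2:T-1]\!]$, the invertible matrices $a_t$ and $c_t$ therefore have norm $O(T^{-1/2})$.

Every point of $\mathbb R^n$ lies within a fixed distance of $\Gamma$. So every point lies within $O(T^{-1/2})$ of $a_t\Gamma\subset\mathcal Q(Q)$, and likewise of $c_t\Gamma\subset\mathcal Q(\rho)$. Letting $T\to\infty$, both closed groups equal $\mathbb R^n$. Lemma 3.1(c) concludes the proof. ∎

In part (b), no single horizon suffices.

**Example 4.3.** Let $n=1$, $A=B=1$, and let $w=\pm1$ with equal probabilities. For a positive integer $m$ and $0<\varepsilon<(2\pi m)^{-2}$, take

$$R(u)=\tfrac12u^2,\qquad Q(x)=\tfrac12x^2+\varepsilon\cos(2\pi mx).$$

Here $\Gamma=\mathbb Z$, $\mathcal Q(Q)=m^{-1}\mathbb Z$ and $K=W=1$. As in (13), condition (11) holds exactly when, for each $s$, the numbers $a_{s,t},c_{s,t}$ solve the recursion in (14) and $a_{s,t}\in m^{-1}\mathbb Z$ for $t<T$. With $a_{s,s}=1$ and $c_{s,T}=0$, the recursion gives

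$$a_{s,t}=\frac{f_{2(T-t)-1}}{f_{2(T-s)-1}},\qquad 1\le s\le t<T,$$

where $f_1=f_2=1,\ f_3=2,\dots$ are the Fibonacci numbers. Thus mean propagation holds at horizon $T$ if and only if each of $f_1,f_3,\dots,f_{2T-3}$ divides $m$.
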